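# Distribution-free optimization with partially specified queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bayesian optimization with partially specified queries (Hayashi, Honda and Kashima 2022), a learner fixes some input variables and the others are drawn from a conditional distribution. Square-root regret bounds that avoid paying for each of the combinatorially many queries have required the input distribution to be known or to have independent coordinates. We remove both requirements, together with every assumption on the objective except boundedness. Suppose there are $N$ queries and the learner may also leave all variables unspecified. We give an algorithm whose regret over $T$ iterations, against every query whose condition has probability at least $p$, is $O(\sqrt{T\log N/p})$. For $N\ge 16/p^2$ this rate is minimax optimal up to an absolute constant, even for a learner who is told the input distribution. The algorithm uses its queries to run a stationary Gibbs sampler. Its analysis rests on a new variance inequality that holds however slowly the sampler mixes. We extend the result to continuous inputs, and prove that it fails if the empty query is forbidden or if conditioning is replaced by intervention.

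**Keywords** Bayesian optimization · multi-armed bandit · conditional sampling · Gibbs sampler

## 1 Introduction

Black-box optimization usually assumes that the learner chooses the whole input. Hayashi et al. (2022) introduced Bayesian optimization with partially specified queries (BOPSQ) for problems where it cannot. The learner names a few input variables and their values. The environment fills in the rest according to their conditional distribution, and reveals the completed input and a noisy output.

Crowdsourcing is one of their motivating examples. A requester posts a few requirements, receives a random worker who meets them, and then sees that worker's full profile and quality of work. The number of possible requirement lists is enormous. Workers' attributes are also strongly dependent, in ways that the requester does not know.

For unknown input distributions, Hayashi et al. proved a regret bound under independence. They also gave an example in which dependence forces the learner to try combinatorially many queries, and concluded that dependent inputs make the problem exponentially hard. However, the best query in that example conditions on an extremely rare event. In crowdsourcing it would be a requirement that almost nobody meets. This leaves a basic question open. *If the learner competes with queries that are not rare, what does it cost to know nothing about the input distribution?*

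We show that in the minimax sense it costs only a constant factor. Among $N$ queries, the optimal regret against those of probability at least $p$ is

$$\Theta\Big(\min\Big\{T,\ \sqrt{T\log N/p}\Big\}\Big)\qquad (p\le 1/2,\ N\ge 16/p^2), \tag{1}$$

whether the input distribution is known, or unknown and arbitrary. The upper bound uses no Gaussian process (GP), smoothness, sparsity or graphical model. It uses only the fact that all responses are conditionals of one distribution, which the learner can also sample without conditions.

Our contributions are the following.

1. We estimate the values of $N$ queries to accuracy $\epsilon$ from $O(\log N/(p\epsilon^2))$ responses to those same queries and only $O(\log N/(p\epsilon))$ unconditional samples (Theorem 1).
2. We derive the upper bound in Eq. (1) (Theorem 2). We extend it to infinite query classes (Corollary 1) and to exact conditioning on continuous variables (Theorem 3).
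3. We prove the matching lower bound (Theorem 4). We also show that the empty query is necessary, and that interventions can be exponentially harder than conditioning (Propositions 1 and 2).

Section 2 reviews existing guarantees, and Sect. 3 states the problem. Section 4 presents the algorithms and Sect. 5 the lower bounds. Section 6 discusses related work and Sect. 7 concludes. The proofs are in the appendices.

## 2 Review of optimization with partially specified queries

In BOPSQ the learner is given a family $\mathcal I\subset 2^{[d]}$ of control sets. A query $(I,x^I)$ with $I\in\mathcal I$ returns an input $X$ drawn conditionally on $X^I=x^I$, together with a noisy value of $f(X)$. Under a GP prior with maximum information gain $\gamma_T$, Hayashi et al. (2022) obtain Bayes regret $O(\sqrt{dT\gamma_T\log T})$ for a known input distribution. An unknown product distribution adds a term of order at most $d\sqrt T\log T$.

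If the input distribution $P$ is known, importance weighting can replace the GP. Identify a query with the event $A$ on which it conditions. When a query is drawn from a distribution $\pi$, its response can be reused to evaluate $A$ with the weight

$$\frac{\mathbb 1_A(X)/P(A)}{\sum_B \pi_B\mathbb 1_B(X)/P(B)}. \tag{2}$$

With these weights, Exp4 has regret $O(\sqrt{T\log N/p})$ against events of probability at least $p$ (Auer et al. 2002; McMahan and Streeter 2009; Krishnamurthy et al. 2020).

If $P$ is unknown, so are the normalizing constants in Eq. (2). Estimating them to relative accuracy $\epsilon$ from unconditional samples takes order $\epsilon^{-2}$ samples, and each sample may incur constant regret. This is no better than exploring and then committing. The other option is to treat the queries as unrelated arms. The two approaches give

$$O\Big(\min\big\{T^{2/3}(\log N/p)^{1/3},\ \sqrt{NT}\big\}\Big), \tag{3}$$

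which is the best bound we know to follow from earlier work without assumptions on $P$.

## 3 Problem setting

### 3.1 Notation

Let $\mathcal X\subset\mathbb R^d$ be a Borel set. Let $P$ be an arbitrary unknown distribution of $Z=(X,Y)$ on $\mathcal X\times[0,1]$. The objective is $f(x)=\mathbb E[Y\mid X=x]$. A *condition* is a Borel set $A\subset\mathcal X$. Its probability is $P(A)=P(X\in A)$, and its value is

$$v(A)=\mathbb E[Y\mid X\in A].$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.2 Framework

The learner is given a family $\mathcal A$ of at most $N$ conditions. In iteration $t$ it selects $A_t\in\mathcal A\cup\{\mathcal X\}$ and observes a fresh draw of $(X,Y)$ from $P(\cdot\mid X\in A_t)$. We call $A_t=\mathcal X$ the *empty query*. Almost surely, our algorithms never select a condition of probability zero.

BOPSQ with discrete variables and $\emptyset\in\mathcal I$ is the case where $\mathcal A$ consists of the events $\{X^I=x^I\}$. If every variable has $K$ values and at most $k$ variables can be specified, we may take $N=(dK)^k$. The framework also allows conditions such as ranges of continuous variables. Exact values of continuous variables are treated in Sect. 4.3.

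Gaussian noise is covered by clipping. If $|f|\le B$ and the noise variance is $\sigma^2$, clipping outputs at $\pm(B+\sigma\sqrt{2\log T})$ changes each value by at most $\sigma/T$. Our regret upper bounds then hold with an extra factor $C(B+\sigma\sqrt{\log (2T)})$.

### 3.3 Regret

Fix $p\in(0,1]$, known to the learner, such that some $A\in\mathcal A$ has $P(A)\ge p$. Define

$$v_p^*=\sup\{v(A):A\in\mathcal A,\ P(A)\ge p\},\qquad \mathrm{Regret}_p(T)=\sum_{t=1}^T\mathbb E\,[v_p^*-v(A_t)].$$

The learner is not told which conditions have probability at least $p$. Whenever an optimal query has probability at least $p$, this is the cumulative regret of Hayashi et al. for a fixed $f$. Our bounds are uniform in $f$, so they can be averaged over any prior.

## 4 Algorithms

We first build an estimator and then use it for elimination. Throughout, the learner replaces each output $y$ by a Bernoulli draw with mean $y$. This preserves all values, so we assume $Y\in\{0,1\}$.

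### 4.1 RESAMPLE for estimating all values

Let $\mathcal B\subset\mathcal A$ be the conditions still under consideration. Querying them incurs little regret, whereas the empty query may incur a lot. Suppose we have rough estimates $m_A$ and a number $q>0$ with

$$P(A)/2\le m_A\le 2P(A),\qquad \min\{m_A,P(A)\}\ge q\qquad (A\in\mathcal B). \tag{4}$$

#### 4.1.1 Query rule

Given rates $w_A\ge0$, a *particle* is the following process $(Z_u)_{u\in[0,1]}$. Its initial position comes from the empty query. Each $A\in\mathcal B$ has an independent Poisson clock of rate $w_A$. If the clock of $A$ rings while the particle is in $A$, the learner queries $A$ and moves the particle to the response. The time $u$ is internal to the algorithm, and only queries count as iterations.

Each move preserves $P$. Hence $Z_u=(X_u,Y_u)\sim P$ for every $u$, whatever the rates are, and no importance weights are needed.

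For $n$ independent particles and a condition $A$, put

$$a_i=\int_0^1\mathbb 1_A(X^i_u)\,du,\qquad b_i=\int_0^1\mathbb 1_A(X^i_u)Y^i_u\,du,\qquad a=\sum_{i=1}^n a_i.$$

The estimate of $v(A)$ and its confidence radius are

$$\hat v_A=\frac{\sum_i b_i}{a},\qquad \rho_A=\frac1a\left(\frac q{m_A}\sum_i(b_i-\hat v_Aa_i)^2+\frac{32m_A}q\right). \tag{5}$$

If $a=0$, set $\hat v_A=0$ and $\rho_A=\infty$. Algorithm 1 repeats this experiment and shifts the rates toward conditions whose radii are too large.

> **Algorithm 1** RESAMPLE$(\mathcal B,m,q,\epsilon,\delta)$
>
> 1. Set $n=\lceil256/(q\epsilon)\rceil$, $J=2000/\epsilon$, $R=\lceil8\log(2N/\delta)\rceil$, and $F_A=0$ for $A\in\mathcal B$.
> 2. Repeat for $R$ rounds:
>    - Set $\pi_A=e^{F_A}/\sum_{B\in\mathcal B}e^{F_B}$ and $w_A=J\pi_A/m_A$.
>    - Run $n$ new particles and compute Eq. (5) for every $A\in\mathcal B$.
>    - Increase $F_A$ by one for every $A$ with $\rho_A>\epsilon$.
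> 3. For each $A$, return a median of its $R$ estimates.

#### 4.1.2 Error bound

**Theorem 1** *Assume Eq. (4) and let $\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, RESAMPLE estimates every $v(A)$, $A\in\mathcal B$, to within $\epsilon$. It makes*

$$nR\le \frac{C\log(2N/\delta)}{q\epsilon}$$

*empty queries. All its other queries belong to $\mathcal B$, and their expected number is at most*

$$2JnR\le\frac{C\log(2N/\delta)}{q\epsilon^2}.$$

The difficulty is that the particles may mix arbitrarily slowly, or not at all. The main step of the proof, in Appendix A, is the inequality

$$\sum_{A\in\mathcal B}\frac{w_A}{P(A)}\,\mathrm{Var}\left(\int_0^1\mathbb 1_A(X_u)\,(Y_u-v(A))\,du\right)\le\frac3q, \tag{6}$$

which holds for every $P$ and every choice of rates. The idea is that a chain which resamples sets of probability at least $q$ has only $O(1/q)$ slow modes. Each mode contributes a bounded amount to the sum, however slow it is, because a slow mode must be nearly constant on the sets being resampled.

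Inequality (6) controls an average over conditions. The radii identify the exceptions, and the reweighting ensures that each condition is accurately estimated in most rounds.

### 4.2 RESAMPLE-ELIM for arbitrary unknown input distributions

#### 4.2.1 Query rule

Algorithm 2 discards rare conditions and then calls RESAMPLE with decreasing tolerances. It halts after $T$ queries. The work per query is $O(N)$ membership tests and arithmetic operations.

> **Algorithm 2** RESAMPLE-ELIM$(\mathcal A,p,T)$
>
> 1. Set $\epsilon_*=\sqrt{\log(2N)/(pT)}$. If $\epsilon_*>1/2$, make only empty queries. Otherwise set $\Lambda=\lfloor\log_2(1/\epsilon_*)\rfloor$.
> 2. Make $n_0=\lceil32p^{-1}\log(2N/\epsilon_*)\rceil$ empty queries, and let $m_A$ be the observed frequency of $A$. Set $\mathcal B_1=\{A:m_A\ge p/2\}$. If this set is empty, make only empty queries from now on.
> 3. For $\ell=1,\dots,\Lambda$, with $\epsilon_\ell=2^{-\ell}$ and $\delta_\ell=4^{\ell-\Lambda}$:
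>    - Obtain estimates $\tilde v$ from RESAMPLE$(\mathcal B_\ell,m,p/4,\epsilon_\ell,\delta_\ell)$.
>    - Set $\mathcal B_{\ell+1}=\{A\in\mathcal B_\ell:\tilde v_A\ge\max_{B\in\mathcal B_\ell}\tilde v_B-2\epsilon_\ell\}$.
> 4. Query any member of $\mathcal B_{\Lambda+1}$ for the remaining iterations.

#### 4.2.2 Regret bound

The following is our main result.

**Theorem 2** *For every distribution $P$ and every family of at most $N$ conditions, RESAMPLE-ELIM satisfies*

$$\mathrm{Regret}_p(T)\le C\sqrt{\frac{T\log(2N)}p}.$$

In a phase with tolerance $\epsilon$, the $O(\epsilon^{-1})$ empty queries cost at most one each, and the $O(\epsilon^{-2})$ other queries cost $O(\epsilon)$ each. The two costs balance, which removes the $T^{2/3}$ rate in Eq. (3). The proof is in Appendix B.

For BOPSQ with $K$ values per variable and at most $k$ specified variables, the bound is $C\sqrt{Tk\log(2dK)/p}$. The dimension enters only through a logarithm, although $f$ may depend arbitrarily on all $d$ variables. The theorem does not contradict the example of Hayashi et al. (2022, Appendix C), where the probability of the optimal condition tends to zero.

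The same algorithm handles infinite families after a covering step.

**Corollary 1** *Let $\mathcal A$ be a countable family of VC dimension $V\ge1$, and let $T\ge2$. There is an algorithm with $\mathrm{Regret}_p(T)\le C\sqrt{TV\log T/p}$ for every $P$.*

For example, conditions that restrict $k$ of $d$ real variables to intervals with rational endpoints have $V=O(k\log(2d))$.

### 4.3 Exact values of continuous variables

#### 4.3.1 Query rule

Now let $\mathcal X=[0,1]^d$, and let queries specify exact values. Write $Q^I_z$ for the conditional law of the unspecified variables and $Y$ returned by the query $(I,z)$. Regret is measured against the supremum of the values of all queries.

Divide each coordinate into equal intervals. Take as conditions the events that $X^I$ lies in a given grid cube. These events cannot be queried directly, since the distribution of $X^I$ within a cube is unknown. Instead, when the clock of a cube containing the particle rings, we query $(I,X^I_u)$ at the particle's current coordinates. This move also preserves $P$ exactly. In step 4 of Algorithm 2 we query any point of a surviving cube.

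#### 4.3.2 Regret bound

Exact queries condition on null events, so some continuity is needed.

**Theorem 3** *Let $\mathcal I$ consist of $\emptyset$ and one or more nonempty sets of size at most $k$. Suppose that for known $c_0\in(0,1]$ and $\lambda\ge1$, and every nonempty $I\in\mathcal I$, the variable $X^I$ has density at least $c_0$ and*

$$\chi^2(Q^I_z\,\|\,Q^I_{z'})\le\lambda^2\|z-z'\|_\infty^2\quad\text{whenever }\|z-z'\|_\infty\le1/\lambda. \tag{7}$$

*With the parameters in Appendix C, the expected regret is at most*

$$C\,T^{\frac{k+1}{k+2}}\left(\frac{\lambda^k\log(2|\mathcal I|T)}{c_0}\right)^{\frac1{k+2}}.$$

The exponent of $T$ is optimal already for a single control set with $d=k$, which is a Lipschitz bandit (Kleinberg 2004; Bubeck et al. 2011). Thus choosing among all $\binom dk$ control sets, under unknown dependence, costs only a logarithmic factor in the worst case.

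For an example, suppose that the input log-density has partial derivatives bounded by $\beta$, that $f$ has partial derivatives bounded by $\beta'$, and that the noise is Gaussian. With $h=\|z-z'\|_\infty$, the conditional input densities have ratio between $e^{-2k\beta h}$ and $e^{2k\beta h}$. Hence

$$1+\chi^2(Q^I_z\|Q^I_{z'})\le\big(1+(e^{2k\beta h}-1)^2\big)\,e^{(k\beta'h/\sigma)^2}.$$

The hypotheses hold with $c_0=e^{-k\beta}$ and $\lambda=1+Ck(\beta+\beta'/\sigma)$, and clipping preserves them. Neither constant depends on $d$.

## 5 Lower bounds

The results in this section are proved in Appendix D.

### 5.1 Known input distribution

**Theorem 4** *Let $K\ge2$ and $d\ge16k^2$. Let $X$ be uniform on $[K]^d$, let $\mathcal I=\{I:|I|\le k\}$, and set $p=K^{-k}$. Every algorithm has, for some $f$,*

$$\mathrm{Regret}_p(T)\ge c\min\left\{T,\ \sqrt{\frac{T\log(d/k^2)}p}\right\}.$$

Given any $p\le1/2$ and $N\ge16/p^2$, take $k=1$, $K=\lfloor1/p\rfloor$ and $d=\lfloor N/K\rfloor$. There are at most $N$ conditions, each of probability at least $p$, and $d\ge\max\{16,\sqrt N\}$. Theorems 2 and 4 therefore prove Eq. (1).

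Knowing $f$ instead of the input distribution does not improve the rate either. To see this, regard the output in Theorem 4 as an additional input that cannot be specified, and let $f$ be that coordinate.

### 5.2 Removing the empty query

Hayashi et al. note that enlarging a control set cannot lower the best attainable value, and therefore set smaller control sets aside. For learning, however, the smallest control set can be essential.

**Proposition 1** *Let $K\ge2$, $d\ge T\ge K^2$ and $\mathcal X=\{0,\dots,K\}^d$, and let $\mathcal I$ consist of the singletons. For a fixed known $f$, every algorithm that never makes the empty query has regret at least $K\sqrt T/50$ under some distribution in which all conditions have probability at least $1/(3K)$.*

With the empty query, Theorem 2 gives $C\sqrt{KT\log(dK)}$ on the same instances. For $d=T$, this is smaller by a factor of order $\sqrt{K/\log T}$.

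### 5.3 Interventions

Hayashi et al. also suggest replacing conditioning by the intervention $\mathrm{do}(X^I=x^I)$. The logarithmic dependence on the number of queries does not survive this change.

**Proposition 2** *For $n\ge2$ there is a known causal model of binary inputs with $2n$ single-variable interventions, each setting a value of observational probability $1/2$, with the following property. Every algorithm, even with the empty query, has regret at least $\min\{T,\sqrt{nT}\}/32$ for some $f$.*

Conditioning on the same $2n$ events admits regret $C\sqrt{T\log n}$.

## 6 Related work

BOPSQ generalizes optimization with environmental variables (Williams et al. 2000). Tay et al. (2023) and Hoang et al. (2025) add costs for control sets, and assume independent inputs with known distributions. These works and Hayashi et al. (2022) share information through a kernel. We share it through the overlap between conditions. Kernel bounds can still be better when many variables are specified, since $p$ is then small.

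With known response distributions, our problem is a bandit with mediator feedback. McMahan and Streeter (2009) and Eldowa et al. (2024) bound its regret in terms of the overlap of those distributions. Our restriction $P(A)\ge p$ is analogous to the smoothed benchmark of Krishnamurthy et al. (2020), whose base measure is known. Theorem 4 is a version, for partial assignments, of lower bounds for bandits with expert advice (Seldin and Lugosi 2016; Ito 2024). The new half of Eq. (1) is the upper bound.

In causal bandits, Lattimore et al. (2016) use passive observations to evaluate frequent actions. They study simple regret, where those observations carry no extra cost. Liu, Attias and Roy (2024) show that observing a mediator does not improve minimax cumulative regret when its distributions under the actions are entirely unknown. Abouei et al. (2026) study best-arm identification with such unknown distributions. Theorem 2 shows that the known-distribution rate returns when the distributions are conditionals of a common law that can itself be sampled.

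Conditional sampling oracles have been studied in distribution testing (Chakraborty et al. 2013; Canonne et al. 2015). Combining samples with unknown normalizing constants is the subject of biased sampling (Vardi 1985) and umbrella sampling (Thiede et al. 2016). The finite-sample analysis of Lee et al. (2026) uses paths of well-overlapping windows, whereas we assume no connectivity. Liu et al. (2024) and Koehler et al. (2025) obtain other guarantees for chains that have not mixed. The latter also use initialization from data and a small number of slow modes.

Several of our tools are classical. Bounding the variance of a reversible chain by a resolvent follows Kipnis and Varadhan (1986). Inequality (6) is inspired by Foster's (1949) identity for effective resistances and by the trace identity of optimal design (Kiefer and Wolfowitz 1960). Those identities give the number of states or parameters, while Inequality (6) gives $O(1/q)$ on an arbitrary state space. The reweighting is in the style of boosting (Freund 1995), and the elimination scheme follows Even-Dar et al. (2006).

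## 7 Conclusion

We determined the minimax regret of partially specified queries against conditions of probability at least $p$, for $p\le1/2$ and $N\ge16/p^2$. Arbitrary unknown dependence among the inputs changes it by only a constant factor. The rarity of the target condition enters polynomially, and the number of queries only logarithmically.

The algorithm needs $p$ as an input and enumerates all conditions. Its constants are large, and we have not evaluated it experimentally. The exact rate without the empty query remains open, as does the optimal logarithmic factor when $N$ is close to $1/p$.

## A Proof of Theorem 1

We prove a slightly more general statement, which is needed for Theorem 3. Attach to each $A\in\mathcal B$ a $\sigma$-field $\mathcal G_A$ containing the event $A$. A move of $A$ redraws the particle from $P(\cdot\mid\mathcal G_A)$, evaluated at its current position. Theorem 1 is the case $\mathcal G_A=\sigma(A)$.

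Inner products and norms are those of $L^2(P)$. Define the orthogonal projections

$$E_Ag=\mathbb 1_A\mathbb E[g\mid\mathcal G_A],\qquad \Pi_Ag=\mathbb 1_Ag-E_Ag,\qquad H_Ag=E_Ag-\mathbb 1_A\mathbb E[g\mid A].$$

Let $\mathcal S$ be the set of atoms of positive probability in the finite partition generated by $\mathcal B$ and $\{Y=1\}$. For $s\in\mathcal S$, put $e_s=\mathbb 1_s/\sqrt{P(s)}$. If $s\not\subset A$, then $E_Ae_s=H_Ae_s=0$. Define

$$\chi_A^2=\sum_{s}\|H_Ae_s\|^2=\mathbb E\left[\sum_{s\subset A}\frac{\big(P(s\mid\mathcal G_A)-P(s\mid A)\big)^2}{P(s\mid A)}\;\middle|\;A\right]. \tag{8}$$

We show that the conclusion of Theorem 1 holds whenever

$$J\chi_A^2\le1\qquad(A\in\mathcal B). \tag{9}$$

For $\mathcal G_A=\sigma(A)$ we have $H_A=0$, so this is automatic.

### A.1 The variance inequality

A particle has generator $-L$, where $L=\sum_Aw_A\Pi_A$. This operator is bounded, self-adjoint and positive semidefinite, and it annihilates constants. The particle is therefore stationary and reversible. Put

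$$\psi_A=\mathbb 1_A\,(Y-v(A)),\qquad U_A=\int_0^1\psi_A(Z_u)\,du.$$

Then $\mathbb EU_A=0$, $|\psi_A|\le1$ and $\|\psi_A\|^2\le P(A)/4$.

**Lemma 1** *Suppose $P(A)\ge q$ for all $A\in\mathcal B$. For any rates $w_A\ge0$, with $\kappa=\sum_Aw_A\chi_A^2$,*

$$\sum_A\frac{w_A}{P(A)}\,\mathbb E\,U_A^2\le\frac3q+2\kappa.$$

**Proof.** *Step 1: reduction to a resolvent.* We have $\mathbb E[\psi_A(Z_u)\psi_A(Z_{u'})]=\langle\psi_A,e^{-|u-u'|L}\psi_A\rangle$. For $x>0$,

$$\int_0^1\!\!\int_0^1e^{-|u-u'|x}\,du\,du'=\frac{2(x-1+e^{-x})}{x^2}\le\frac2{1+x},$$

because $(1+x)e^{-x}\le1$. The integral obeys the same bound at $x=0$. The spectral theorem gives

$$\mathbb EU_A^2\le2\langle\psi_A,(1+L)^{-1}\psi_A\rangle. \tag{10}$$

*Step 2: choice of basis.* Set $W=\sum_Aw_A\mathbb 1_A$ and $D=1+W$. Both are constant on atoms. Define

$$\mathcal Q(g)=\langle g,(1+L)g\rangle=\langle g,Dg\rangle-\sum_Aw_A\|E_Ag\|^2.$$

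Let $\mathcal H$ be the span of the $e_s$. It is finite-dimensional and contains every $\psi_A$. For $g\in\mathcal H$, let $\bar g$ be the unique minimizer of $\mathcal Q$ over $g+\mathcal H^\perp$. The map $g\mapsto\bar g$ is linear, so $\mathcal Q_0(g)=\mathcal Q(\bar g)$ is a quadratic form. It satisfies

$$\|g\|^2\le\mathcal Q_0(g)\le\langle g,Dg\rangle.$$

Choose a basis $(g_j)$ of $\mathcal H$ that is orthonormal for $\mathcal Q_0$ and orthogonal for $\langle\cdot,D\cdot\rangle$. Put $\mu_j=1/\langle g_j,Dg_j\rangle\in(0,1]$. Both $(\sqrt{\mu_j}\,g_j)_j$ and $(e_s/\sqrt{D(s)})_s$ are orthonormal bases for $\langle\cdot,D\cdot\rangle$. Invariance of the trace gives, for every quadratic form $\Gamma$ on $\mathcal H$,

$$\sum_j\mu_j\Gamma(g_j)=\sum_s\frac{\Gamma(e_s)}{D(s)}. \tag{11}$$

For $\psi\in\mathcal H$,

$$\langle\psi,(1+L)^{-1}\psi\rangle=\sup_{g\in L^2(P)}\{2\langle\psi,g\rangle-\mathcal Q(g)\}=\sup_{g\in\mathcal H}\{2\langle\psi,g\rangle-\mathcal Q_0(g)\}=\sum_j\langle\psi,g_j\rangle^2.$$

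Define $\Psi(g)=\sum_A\frac{w_A}{P(A)}\langle\psi_A,g\rangle^2$. By Eq. (10),

$$\frac12\sum_A\frac{w_A}{P(A)}\mathbb EU_A^2\le\underbrace{\sum_j\mu_j\Psi(g_j)}_{\Sigma_1}+\underbrace{\sum_j(1-\mu_j)\Psi(g_j)}_{\Sigma_2}. \tag{12}$$

*Step 3: the term $\Sigma_1$.* We have $\langle\psi_A,e_s\rangle^2\le P(s)\mathbb 1[s\subset A]$, and hence $\Psi(e_s)\le W(s)P(s)/q$. Equation (11) yields

$$\Sigma_1\le\sum_s\frac{W(s)P(s)}{qD(s)}\le\frac1q. \tag{13}$$

*Step 4: counting slow modes.* Let $h\in\mathcal H^\perp$. The functions $De_s$ and $\mathbb 1_A\mathbb E[e_s\mid A]$ lie in $\mathcal H$, and $\mathcal Q(h)\ge\|h\|^2$. Therefore

$$\mathcal Q(e_s+h)=\mathcal Q(e_s)-2\Big\langle h,\sum_Aw_AH_Ae_s\Big\rangle+\mathcal Q(h)\ge\mathcal Q(e_s)-\Big\|\sum_Aw_AH_Ae_s\Big\|^2.$$

Only conditions $A\supset s$ contribute to the last sum. By Cauchy–Schwarz, its squared norm is at most $W(s)\sum_Aw_A\|H_Ae_s\|^2$. Also,

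$$\mathcal Q(e_s)=D(s)-\sum_{A\supset s}w_A\left(\frac{P(s)}{P(A)}+\|H_Ae_s\|^2\right).$$

Minimizing over $h$, we obtain

$$D(s)-\mathcal Q_0(e_s)\le\frac{W(s)P(s)}q+D(s)\sum_Aw_A\|H_Ae_s\|^2.$$

Apply Eq. (11) to $\Gamma(g)=\langle g,Dg\rangle-\mathcal Q_0(g)$, for which $\mu_j\Gamma(g_j)=1-\mu_j$. This gives

$$\sum_j(1-\mu_j)\le\frac1q+\kappa. \tag{14}$$

*Step 5: the term $\Sigma_2$.* Since $\mathbb E[\psi_A\mid A]=0$, we have $\psi_A=\Pi_A\psi_A+H_A\psi_A$. Thus

$$\langle\psi_A,g_j\rangle=\langle\psi_A,\bar g_j\rangle=\langle\psi_A,\Pi_A\bar g_j\rangle+\langle H_A\psi_A,\bar g_j\rangle.$$

Using $\|\psi_A\|^2\le P(A)/4$ and $\sum_Aw_A\|\Pi_A\bar g_j\|^2\le\mathcal Q(\bar g_j)=1$, we get

$$\Psi(g_j)\le\frac12+2\sum_A\frac{w_A}{P(A)}\langle H_A\psi_A,\bar g_j\rangle^2.$$

The functions $\bar g_j$ are orthonormal for $\mathcal Q$. For every $\phi\in L^2(P)$, Bessel's inequality in that inner product gives

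$$\sum_j\langle\phi,\bar g_j\rangle^2\le\langle\phi,(1+L)^{-1}\phi\rangle\le\|\phi\|^2.$$

Expanding $\psi_A$ in the basis $(e_s)$ and applying Cauchy–Schwarz shows that $\|H_A\psi_A\|^2\le\chi_A^2P(A)/4$. Together with Eq. (14), these bounds give

$$\Sigma_2\le\frac12\Big(\frac1q+\kappa\Big)+\frac\kappa2.$$

Substituting this and Eq. (13) into Eq. (12) proves the lemma. $\square$

### A.2 One round

**Lemma 2** *Assume Eqs. (4) and (9). In each round of RESAMPLE, conditionally on the earlier rounds,*

1. *$\Pr(|\hat v_A-v(A)|>\rho_A)\le1/16$ for every $A\in\mathcal B$;*
2. *$\sum_A\pi_A\Pr(\rho_A>\epsilon)\le1/16$.*

**Proof.** Fix $A$. The variables $U_i=b_i-v(A)a_i$ are independent copies of $U_A$, with $|U_i|\le a_i\le1$. Write

$$U=\sum_iU_i,\qquad S=\sum_iU_i^2,\qquad\hat S=\sum_i(b_i-\hat v_Aa_i)^2.$$

If $a>0$, then $\hat v_A-v(A)=U/a$ and $b_i-\hat v_Aa_i=U_i-(U/a)a_i$. Since $\sum_ia_i^2\le a$ and $|U|\le a$,

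$$S\le2\hat S+2|U|,\qquad\hat S\le2S+2U^2/a. \tag{15}$$

For the first claim, let $\theta=q/(4m_A)\le1/4$. The inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$ implies $\mathbb E\exp(\pm\theta U-\theta^2S)\le1$. Hence $|U|\le\theta S+4/\theta$ except with probability at most $2e^{-4}<1/16$. When this bound holds and $a>0$, Eq. (15) gives

$$|U|\le2\theta\hat S+|U|/2+4/\theta.$$

Therefore $|U|\le4\theta\hat S+8/\theta=a\rho_A$. When $a=0$, the radius is infinite and there is nothing to prove.

For the second claim, $a$ has mean $nP(A)$ and variance at most $nP(A)$. Chebyshev's inequality gives

$$\Pr(a<nP(A)/2)\le\frac4{nq}\le\frac1{64}.$$

Outside this event $a\ge1$, and Eqs. (4) and (15) imply

$$\rho_A\le\xi_A+\frac{128}{nq}\le\xi_A+\frac\epsilon2,\qquad\text{where }\ \xi_A=\frac{4q(S+U^2)}{n\,m_AP(A)}.$$

We have $\mathbb ES=\mathbb EU^2=n\,\mathbb EU_A^2$ and $\pi_A/m_A=w_A/J$. Equation (9) gives $\kappa\le\sum_A\pi_A/m_A\le1/q$. By Lemma 1,

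$$\sum_A\pi_A\mathbb E\xi_A=\frac{8q}J\sum_A\frac{w_A}{P(A)}\mathbb EU_A^2\le\frac{40}J=\frac\epsilon{50}.$$

Markov's inequality now bounds the sum in the second claim by $1/64+1/25<1/16$. $\square$

### A.3 Combining the rounds

In one round, the potential $\sum_Ae^{F_A}$ is multiplied by $1+(e-1)\sum_A\pi_A\mathbb 1[\rho_A>\epsilon]$. By Lemma 2, the conditional expectation of this factor is at most $e^{1/8}$. After $R$ rounds, Markov's inequality gives

$$\Pr\big(\max_AF_A\ge R/4\big)\le Ne^{-R/8}.$$

Let $F'_A$ count the rounds with $|\hat v_A-v(A)|>\rho_A$. In the same way, $\mathbb Ee^{F'_A}\le e^{R/8}$, so $\Pr(\max_AF'_A\ge R/4)\le Ne^{-R/8}$.

Except with probability $2Ne^{-R/8}\le\delta$, every $A$ therefore satisfies $|\hat v_A-v(A)|\le\rho_A\le\epsilon$ in more than half of the rounds. Its median is then within $\epsilon$ of $v(A)$.

Finally, each of the $nR$ particles uses one empty query. By stationarity, its expected number of moves is $\sum_Aw_AP(A)\le2J$. This completes the proof. $\square$

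## B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We bound the expected sum of the positive parts $(v_p^*-v(A_t))_+$, charging one for each empty query. All charges are nonnegative, so for the analysis we may let every phase run to completion. We may also assume $\epsilon_*\le1/2$, since otherwise $T\le2\epsilon_*T$.

Consider step 2. If $P(A)\ge p/4$, the multiplicative Chernoff bounds give $m_A\in[P(A)/2,2P(A)]$ except with probability $2e^{-n_0p/32}$. If $P(A)<p/4$, they give $m_A<p/2$ except with probability $e^{-n_0p/12}$. Let $G_0$ be the event that all these statements hold, so that $\Pr(G_0^c)\le\epsilon_*$. On $G_0$, the set $\mathcal B_1$ contains every condition of probability at least $p$ and satisfies Eq. (4) with $q=p/4$.

Let $G_\ell$ be the event that $G_0$ holds and the first $\ell$ calls to RESAMPLE meet their tolerances. On $G_\ell$ with $\ell\ge1$, a best member of $\mathcal B_1$ survives, and every member of $\mathcal B_{\ell+1}$ has value at least $v_p^*-4\epsilon_\ell$. Consequently, on $G_{\ell-1}$, each query in $\mathcal B_\ell$ costs at most $8\epsilon_\ell$. This also holds trivially for $\ell=1$.

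By Theorem 1, call $\ell$ is the first to fail with probability at most $\delta_\ell$. In that case all later nonempty queries still lie in $\mathcal B_\ell$, so those made within the horizon cost at most $8\epsilon_\ell T$ in total.

Write $n_\ell,J_\ell,R_\ell$ for the parameters of call $\ell$. The total expected charge is at most

$$\underbrace{n_0+\sum_\ell n_\ell R_\ell}_{\text{empty queries}}+\underbrace{\sum_\ell16\epsilon_\ell J_\ell n_\ell R_\ell}_{\text{moves}}+\underbrace{\epsilon_*T+\sum_\ell8\epsilon_\ell\delta_\ell T}_{\text{failures}}+\underbrace{4\epsilon_\Lambda T}_{\text{step 4}}.$$

Here $\epsilon_\ell J_\ell=2000$, $\epsilon_*\le\epsilon_\Lambda<2\epsilon_*$ and $\sum_\ell\epsilon_\ell\delta_\ell\le2\epsilon_\Lambda$. Moreover,

$$\sum_\ell n_\ell R_\ell\le\frac Cp\sum_{\ell=1}^\Lambda2^\ell\big(\log(2N)+\Lambda-\ell\big)\le\frac{C\log(2N)}{p\,\epsilon_*}=C\epsilon_*T.$$

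The same bound holds for $n_0$, because $\log(1/\epsilon_*)\le1/\epsilon_*$. The total is at most $C\epsilon_*T$, as claimed. $\square$

**Proof of Corollary 1.** Put $\epsilon=\sqrt{V\log T/(pT)}$. We may assume that $\epsilon$ is below a small absolute constant. Make $m=\lceil\epsilon T\rceil$ empty queries, and keep one condition for each pattern of membership on these inputs. By Sauer's lemma, at most $(m+1)^V$ conditions remain.

We use the $\epsilon$-net theorem (Blumer et al. 1989). For a class of VC dimension $V'$, it states that with probability at least $1-\delta$, every member missing all $m$ samples has probability at most $C(V'\log(2m)+\log(2/\delta))/m$.

Apply it with $\delta=1/T$ to the symmetric differences of members of $\mathcal A$, which have VC dimension at most $CV$. On the resulting event, each $A$ and its representative $A'$ satisfy $P(A\triangle A')\le Cp\epsilon$. If $P(A)\ge p$, then $P(A')\ge p/2$ and

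$$|v(A')-v(A)|=\frac{|\mathbb E[(\mathbb 1_{A'}-\mathbb 1_A)(Y-v(A))]|}{P(A')}\le C\epsilon.$$

Run RESAMPLE-ELIM on the representatives with parameter $p/2$. By Theorem 2, the total regret is at most $C\epsilon T$. $\square$

## C Proof of Theorem 3

Set $N=|\mathcal I|T$ and

$$\epsilon=\left(\frac{\lambda^k\log(2N)}{c_0T}\right)^{1/(k+2)},\qquad M=\lfloor\lambda/\epsilon\rfloor,\qquad p=c_0(\epsilon/\lambda)^k.$$

The claimed bound is $C\epsilon T$, so we may assume $\epsilon\le1/8000$. Then $\lambda/M\le2\epsilon$.

Use $M$ intervals per coordinate. Every cube has probability at least $c_0M^{-k}\ge p$. There are at most $N$ cubes, because $M^k\le c_0T\epsilon^2/\log(2N)\le T$. The parameter $\epsilon_*$ of Algorithm 2 equals $\epsilon$.

For a cube $A$ with control set $I$, take $\mathcal G_A=\sigma(X^I)$ in Appendix A. The atom containing $Z$ is determined by $Y$ and the grid intervals containing the coordinates of $X$. On $A$, the intervals of the coordinates in $I$ are fixed. The atom is therefore a fixed function of the unspecified variables and $Y$.

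By Eq. (8), convexity of $\chi^2$ in its second argument, data processing and Eq. (7),

$$\chi_A^2\le\sup_{z,z'}\chi^2(Q^I_z\|Q^I_{z'})\le4\epsilon^2\le\frac{\epsilon}{2000},$$

where $z,z'$ range over the cube. Every phase has $J_\ell\le2000/\epsilon$, so Eq. (9) holds. Appendices A and B then bound the expected sum of $(v_p^*-v(A_t))_+$ by $C\epsilon T$. Here $A_t$ is the cube associated with query $t$, and empty queries are charged one.

The values of two queries in the same cube differ by at most the square root of their $\chi^2$-divergence, hence by at most $2\epsilon$. So each nonempty query has value at least $v(A_t)-2\epsilon$, and the supremum of all query values is at most $v_p^*+2\epsilon$. This adds at most $4\epsilon T$ to the regret. $\square$

## D Proofs of the lower bounds

**Proof of Theorem 4.** Choose $n=\lfloor d/k\rfloor\ge16k$ disjoint blocks of $k$ coordinates. Let $\mathcal C$ be the $n/p$ conditions that specify exactly one block. Set

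$$\epsilon=\min\left\{\frac14,\ \sqrt{\frac{\log(n/k)}{32pT}}\right\}.$$

Under instance $A\in\mathcal C$, the output is Bernoulli with mean $1/2+\epsilon\mathbb 1_A(X)$. Under the null instance its mean is $1/2$. Write $\Pr_A$ and $\Pr_0$ for the laws of the interaction, including the learner's random seed.

Let $h_t(A)=P(A\mid A_t)$. Let $r_t(A)=h_t(A)$ if query $t$ specifies a coordinate in the block of $A$, and let $r_t(A)=0$ otherwise. A query meets at most $k$ blocks, so

$$h_t(A)\le p+r_t(A),\qquad\sum_{A\in\mathcal C}r_t(A)\le k.$$

Let $\mathcal E_A$ be the event $\sum_{t\le T}r_t(A)>pT$. At most $k/p$ of these events can occur together. Hence some $A\in\mathcal C$ has $\Pr_0(\mathcal E_A)\le k/n$. Fix this $A$.

Stop the interaction just before the query that would make $\sum_t r_t(A)$ exceed $pT$, or after $T$ queries if there is none. The stopped history determines $\mathcal E_A$. Query $t$ contributes at most $4\epsilon^2h_t(A)$ to its Kullback–Leibler divergence from the null, so the total divergence is at most $8\epsilon^2pT$. Data processing gives

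$$\Pr_A(\mathcal E_A)\log(n/k)\le\log2+8\epsilon^2pT\le\tfrac12\log(n/k).$$

Under instance $A$, with probability at least $1/2$, the query $A$ is therefore made at most $pT\le T/2$ times. Every other query has $h_t(A)\le1/K\le1/2$ and incurs regret at least $\epsilon/2$. The expected regret is at least $\epsilon T/8$. Finally, $\log(n/k)\ge\log(d/(2k^2))\ge\frac34\log(d/k^2)$. $\square$

**Proof of Proposition 1.** Write $\mathbf z$ for the constant vector with entries $z$. Let $f(\mathbf 0)=1/2$, let $f=0$ on the other constant vectors, and let $f=1$ elsewhere. There is no output noise. Put $\epsilon=K/(4\sqrt T)\le1/4$.

For $(i,j)\in[d]\times[K]$, call the vector with $0$ in coordinate $i$ and $j$ elsewhere *exceptional*. Instance $(i,j)$ assigns the following masses, each divided by $2K$:

- $1-\epsilon$ to $\mathbf 0$;
- $\epsilon$ to the exceptional vector;
- $K$ to $\mathbf j$;
- $1$ to each remaining constant vector.

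Every condition has probability at least $1/(3K)$. The query $X^{(i)}=0$ has value $(1+\epsilon)/2$. Other queries specifying zero have regret $\epsilon/2$, and queries specifying a nonzero value have regret at least $1/2$.

Fix the learner's seed, and consider the reference run in which every response is a constant vector. Stop it after $T$ queries or after $M=\lceil\epsilon T\rceil\le2\epsilon T$ nonzero queries, whichever comes first. The real run agrees with it until the exceptional vector appears. For uniformly random $(i,j)$, this happens by the stopping time with probability at most

$$\frac{\epsilon T}d+\frac{\epsilon M}{K^2}\le\frac14+\frac18.$$

The probability that the reference run queries $X^{(i)}=0$ more than $T/2$ times is at most $1/d\le1/4$.

With probability at least $3/8$, neither event occurs. The real run then makes either $M$ nonzero queries or at least $T/2$ suboptimal queries. In both cases its regret is at least $\epsilon T/4$. The average regret over instances is at least $3K\sqrt T/128\ge K\sqrt T/50$. $\square$

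**Proof of Proposition 2.** We embed the standard bandit lower bound (Auer et al. 2002). Let $X^{(0)}$ be a fair bit, and let each of $X^{(1)},\dots,X^{(n)}$ be a child that copies it. The learner may intervene on one child. Under instance $i$, the output is Bernoulli with mean

$$\tfrac12+\epsilon\,\mathbb 1[X^{(i)}\ne X^{(0)}],\qquad\epsilon=\tfrac14\min\{1,\sqrt{n/T}\}.$$

Interventions on child $i$ have value $1/2+\epsilon/2$. Every other query has value $1/2$ and the same response law as under the null instance $\epsilon=0$.

Choose a child $i$ that receives at most $T/n$ interventions in expectation under the null. The divergence from the null interaction to that of instance $i$ is at most $2\epsilon^2T/n$. By Pinsker's inequality, the expected number of interventions on $i$ under instance $i$ is at most $T/n+\epsilon T\sqrt{T/n}\le3T/4$. The regret is at least $\epsilon T/8=\min\{T,\sqrt{nT}\}/32$. $\square$

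## References

- Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., & Kiyavash, N. (2026). Best arm identification with unknown post-action context distribution. arXiv:2611.33024.
- Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).
- Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4).
- Bubeck, S., Stoltz, G., & Yu, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. *ALT*.
- Canonne, C. L., Ron, D., & Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3).
- Chakraborty, S., Fischer, E., Goldhirsh, Y., & Matsliah, A. (2013). On the power of conditional samples in distribution testing. *ITCS*.
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., & Restelli, M. (2024). Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
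- Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7.
- Foster, R. M. (1949). The average impedance of an electrical network. In *Reissner Anniversary Volume: Contributions to Applied Mechanics*.
- Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2).
- Hayashi, S., Honda, J., & Kashima, H. (2022). Bayesian optimization with partially specified queries. *Machine Learning*, 111.
- Hoang, V. V., Nguyen, Q. A. H., & Tran, H. T. (2025). Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. *AAAI*. arXiv:2412.15863.
- Ito, S. (2024). On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*.
- Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.
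- Kipnis, C., & Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104.
- Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*.
- Koehler, F., Lee, H., & Vuong, T.-D. (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*.
- Krishnamurthy, A., Langford, J., Slivkins, A., & Zhang, C. (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *Journal of Machine Learning Research*, 21.
- Lattimore, F., Lattimore, T., & Reid, M. D. (2016). Causal bandits: Learning good interventions via causal inference. *NeurIPS*.
- Lee, H., Santana-Gijzen, M., & Weare, J. (2026). Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions. arXiv:2610.18717.
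- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., & Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. *FOCS*.
- Liu, Z., Attias, I., & Roy, D. M. (2024). Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*. arXiv:2407.00950.
- McMahan, H. B., & Streeter, M. (2009). Tighter bounds for multi-armed bandits with expert advice. *COLT*.
- Seldin, Y., & Lugosi, G. (2016). A lower bound for multi-armed bandits with expert advice. *European Workshop on Reinforcement Learning*.
- Tay, S. S., Foo, C. S., Urano, D., Leong, R., & Low, B. K. H. (2023). Bayesian optimization with cost-varying variable subsets. *NeurIPS*.
- Thiede, E. H., Van Koten, B., Weare, J., & Dinner, A. R. (2016). Eigenvector method for umbrella sampling enables error analysis. *Journal of Chemical Physics*, 145.
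- Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics*, 13(1).
- Williams, B. J., Santner, T. J., & Notz, W. I. (2000). Sequential design of computer experiments to minimize integrated response functions. *Statistica Sinica*, 10(4).
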